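# A SHORT PROOF OF FINITE TERMINATION FOR A RANK-ONE LEAST SQUARES METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one method of Mohsen and Stoer for minimizing $\|Ax-b\|$ is studied in exact arithmetic, with an $A$-related starting matrix and scaling factors in the range that they admit. A short proof of their main theorem is given. One application of the Cauchy–Schwarz inequality shows that the updates remain $A$-related. One inclusion between invariant subspaces then yields all orthogonality and secant relations, and termination within $\operatorname{rk}A$ steps. The original hypothesis that $A$ has maximal rank is not needed.

**Key words.** least squares, rank-one updates, finite termination, invariant subspaces

**AMS subject classifications.** 65F10, 65F20

## 1. Introduction.

Let $A\in R^{m\times n}$ and $b\in R^m$. We are concerned with the minimization of $\|Ax-b\|$ by the method of Mohsen and Stoer [6]. It searches along the directions $H_k(b-Ax_k)$, and after each line search it rescales the $n\times m$-matrix $H_k$ and adds a correction of rank one. The rescaling goes back to Kleinmichel [5] and Spedicato [8].

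For $A$ of maximal rank, the main theorem [6, Theorem 4.1] states that the method cannot break down, that it satisfies certain orthogonality and secant relations, and that it finds a least squares solution within $\min(m,n)$ steps. The original proof has two parts. A positivity property of the $H_k$, called $A$-relatedness, is obtained from a unitary block reduction, a matrix square root and an eigenvalue computation. The other claims are obtained by an induction on five assertions at once.

Termination of other secant methods has been explained by shrinking subspaces. O'Leary [7] did this for Gay's theorem [4] on Broyden's method. Closest to our argument is Vavasis [9, Theorem 1], who showed for a different secant method that a minimal invariant subspace becomes strictly smaller in each step.

In this paper we apply that idea to the method of [6]. The point is that each new subspace is also orthogonal to the latest change of the residual. This fact, (4.1) below, replaces the simultaneous induction. For the positivity we use the Cauchy–Schwarz inequality, a tool familiar in this context since Fletcher and Powell [2]. It holds for semidefinite forms, so no reduction to the definite case is required. The algorithm and the theorem are those of [6], but no result of [6] or of the other references is used in the proof.

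## 2. The rank-one step.

We write $(w,w'):=w^Tw'$ and $\|w\|:=(w,w)^{1/2}$. For an $n\times m$-matrix $H$ put

$$D:=AH,\qquad \langle w,w'\rangle:=(Dw,w').$$

Following [6], $H$ is called *$A$-related* if $D$ is symmetric positive semidefinite and

$$\langle w,w\rangle=0\quad\Longrightarrow\quad A^Tw=0\ \text{ and }\ Hw=0. \tag{2.1}$$

An example is $H=A^T$.

A step starts from a vector $x$ and an $A$-related matrix $H$, and a star marks its results. Let $r:=b-Ax$, and suppose that $p:=Hr\ne0$. By (2.1),

$$\beta_1:=\langle r,r\rangle=(Ap,r)>0.$$

Hence $Ap\neq0$, and we may define

$$\alpha:=\frac{\beta_1}{(Ap,Ap)}>0,\quad y:=\alpha p,\quad z:=Ay=\alpha Dr\ne0,\quad x^*:=x+y,\quad r^*:=r-z. \tag{2.2}$$

Then $r^*=b-Ax^*$ and $(Dr,r^*)=\beta_1-\alpha(Ap,Ap)=0$. We use the last equation in the two forms

$$\langle r,r^*\rangle=0,\qquad (z,r^*)=0. \tag{2.3}$$

With $\beta^*:=\langle r^*,r^*\rangle\ge0$, a scaling factor $\gamma$ is called *admissible* if

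$$0<\gamma<\frac{\alpha\beta_1}{\beta_1+\beta^*}\qquad\text{or}\qquad\gamma>\alpha. \tag{2.4}$$

This is condition (3.7) of [6]. The update is

$$H^*:=\gamma H+\frac{uv^T}{d},\qquad u:=y-\gamma Hz,\quad v:=Au,\quad d:=(v,z). \tag{2.5}$$

If $d\ne0$, then (2.5) gives at once

$$H^*z=y,\qquad D^*:=AH^*=\gamma D+\frac{vv^T}{d},\qquad D^*z=z. \tag{2.6}$$

In particular, $D^*$ is symmetric.

## 3. Preserving $A$-relatedness.

PROPOSITION 3.1. *If $H$ is $A$-related, $Hr\neq0$ and $\gamma$ is admissible, then $d\ne0$ and $H^*$ is $A$-related.*

*Proof.* Put $t:=\alpha r-\gamma z=(\alpha-\gamma)r+\gamma r^*$, so that $u=Ht$ and $v=Dt$. Since $z=r-r^*$ and $\langle r,r^*\rangle=0$,

$$d=\langle t,z\rangle=(\alpha-\gamma)\beta_1-\gamma\beta^*,\qquad \langle t,t\rangle=(\alpha-\gamma)^2\beta_1+\gamma^2\beta^*. \tag{3.1}$$

Thus $d>0$ in the first case of (2.4), and $d<0$ in the second. We claim that there is a $c>0$ with

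$$(D^*w,w)=\gamma\langle w,w\rangle+\frac{\langle t,w\rangle^2}{d}\ \ge\ c\,\langle w,w\rangle\qquad\text{for all } w\in R^m. \tag{3.2}$$

In the first case take $c:=\gamma$. In the second, the Cauchy–Schwarz inequality $\langle t,w\rangle^2\le\langle t,t\rangle\langle w,w\rangle$ and (3.1) allow us to take

$$c:=\gamma+\frac{\langle t,t\rangle}{d}=\frac{\alpha(\alpha-\gamma)\beta_1}{d},$$

which is positive because $\alpha-\gamma$ and $d$ are both negative.

By (3.2), $D^*$ is positive semidefinite, and $(D^*w,w)=0$ forces $\langle w,w\rangle=0$. In that event (2.1) gives $A^Tw=0$ and $Hw=0$, and so also $H^*w=\gamma Hw+uu^TA^Tw/d=0$. □

## 4. The algorithm and the main theorem.

**Algorithm:** *Given are $A\in R^{m\times n}$, $b\in R^m$, $x_0\in R^n$ and an $A$-related matrix $H_0$. For $k=0,1,\dots$*

1. *Form $r_k:=b-Ax_k$ and $p_k:=H_kr_k$. Stop if $p_k=0$.*
2. *Obtain $\alpha_k$, $y_k$, $z_k$ and $x_{k+1}:=x^*$ from (2.2), applied to $x_k$ and $H_k$.*
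3. *Pick any admissible $\gamma_k$, and obtain $u_k$, $v_k$, $d_k$ and $H_{k+1}:=H^*$ from (2.5).*

In [6], $\gamma_k=1$ is prescribed when $\alpha_k<1$ or $\alpha_k>1+\beta^*/\beta_1$, which is exactly when $1$ is admissible. Otherwise any admissible value is allowed there. So every run of the original algorithm is covered.

If the algorithm stops at the index $l$, no further step is taken and we set $z_l:=0$. For $\operatorname{rk}A=\min(m,n)$, the following is Theorem 4.1 of [6].

THEOREM 4.1. *For every real $m\times n$-matrix $A$, all $b$ and $x_0$, every $A$-related $H_0$ and all admissible choices of the $\gamma_k$, the algorithm is well defined and stops at an index $l\le\operatorname{rk}A$. The last iterate satisfies*

$$\|Ax_l-b\|=\min_x\|Ax-b\|,$$

*and $Ax_l=b$ if $\operatorname{rk}A=m$. Furthermore:*

1. *$H_k$ is $A$-related for $0\le k\le l$.*
2. *$H_kz_i=\gamma_{i+1}\cdots\gamma_{k-1}\,y_i$ for $0\le i<k\le l$, the empty product being $1$.*
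3. *$(r_k,z_i)=0$ for $0\le i<k\le l$.*
4. *$(z_k,z_i)=0$ for $0\le i<k\le l$.*
5. *$z_k\ne0$ for $0\le k<l$.*

*Proof.* By Proposition 3.1 and (2.2), each step with $p_k\neq0$ can be carried out and produces an $A$-related $H_{k+1}$ and a nonzero $z_k$. This gives parts 1 and 5, where for the moment $l=\infty$ is not excluded.

Let $S_k$ be the smallest subspace of $R^m$ that contains $r_k$ and is invariant under $D_k:=AH_k$. For $k<l$ it contains

$$z_k=\alpha_kD_kr_k,\qquad r_{k+1}=r_k-z_k,\qquad v_k=z_k-\gamma_kD_kz_k.$$

Hence $S_k$ is invariant under $D_{k+1}=\gamma_kD_k+v_kv_k^T/d_k$. So is the hyperplane $z_k^\perp$, because $D_{k+1}$ is symmetric and $D_{k+1}z_k=z_k$. This hyperplane also contains $r_{k+1}$, by (2.3). The minimality of $S_{k+1}$ now gives

$$S_{k+1}\subseteq S_k\cap z_k^\perp. \tag{4.1}$$

Consequently $S_k\subseteq S_{i+1}\subseteq z_i^\perp$ for $i<k$. Since $r_k,z_k\in S_k$, parts 3 and 4 follow. Since $v_k\in S_k$, (2.5) gives $H_{k+1}z_i=\gamma_kH_kz_i$ for $i<k<l$. Together with $H_{i+1}z_i=y_i$, this is part 2.

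The $z_k$ with $k<l$ are nonzero orthogonal vectors in the range of $A$, so $l\le\operatorname{rk}A$. Finally, $H_lr_l=0$ gives $(D_lr_l,r_l)=0$, and hence $A^Tr_l=0$ by (2.1). These are the normal equations, so $x_l$ minimizes $\|Ax-b\|$. If $\operatorname{rk}A=m$, they force $r_l=0$. □

REMARK 4.2. The complex case mentioned in [6] has the same proof. Transposes become conjugate transposes, and $\langle t,w\rangle^2$ becomes $|\langle t,w\rangle|^2$. The number $d$ is still real, by (3.1).

REMARK 4.3. If the symmetric matrix $AH_0$ has $s$ distinct eigenvalues, then $\dim S_0\le s$. As the $z_k$ lie in $S_0$, we also have $l\le s$. This is the usual bound for methods of conjugate gradient type, and it is obtained in the same way in [9].

## 5. Comparison with other proofs.

The only earlier proof of the full theorem known to us is that of [6]. Its treatment of positivity starts from a characterization of $A$-related matrices by a unitary block form [6, Proposition 2.1], which uses the maximal rank of $A$. The update is transferred to the nonsingular block and transformed with the square root of that block. Its eigenvalues are then computed, and the characterization is applied in the reverse direction. Inequality (3.2) replaces all of these steps, since it gives semidefiniteness and controls the null vectors at the same time. The vector $t$ and the scalars are not new: $d$ is computed in [6, (3.3)], and the second value of $c$ is $\gamma\varphi(\gamma)$ in the notation of [6, (3.6)].

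For positive definite matrices, the preservation of definiteness by scaled rank-one updates is classical [5], [8], and a short proof of Kleinmichel's result is reproduced in [10]. Such results do not apply directly here, because $AH$ is singular whenever $m>n$ and (2.1) must be preserved as well. Forsgren and Odland [3, Proposition 3] prove definiteness and a hereditary property for a closely related rank-one family on strictly convex quadratics. They use a determinant, the behavior of eigenvalues under rank-one perturbations, and the orthogonality relations of the conjugate gradient method. None of these is needed above.

The second part of the proof in [6] follows the customary pattern for quasi-Newton methods (cf. [1, Section 3.4]). Parts 2, 3 and 4 depend on one another there and have to be advanced together through the induction. In the present proof none of them is used to prove another. Inclusion (4.1) concerns a single step and assumes nothing about earlier ones, and the three parts are read off by applying $S_k\subseteq z_i^\perp$ to $v_k$, $r_k$ and $z_k$, respectively.

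## REFERENCES

[1] R. Fletcher, *Practical Methods of Optimization,* 2nd ed., Wiley, Chichester, 1987.

[2] R. Fletcher and M. J. D. Powell, *A rapidly convergent descent method for minimization,* Comput. J., 6 (1963), pp. 163–168.

[3] A. Forsgren and T. Odland, *On exact linesearch quasi-Newton methods for minimizing a quadratic function,* Comput. Optim. Appl., 69 (2018), pp. 225–241; arXiv:1503.01892.

[4] D. M. Gay, *Some convergence properties of Broyden's method,* SIAM J. Numer. Anal., 16 (1979), pp. 623–630.

[5] H. Kleinmichel, *Quasi-Newton Verfahren vom Rang-Eins-Typ zur Lösung unrestringierter Minimierungsprobleme, Teil 1. Verfahren und grundlegende Eigenschaften,* Numer. Math., 38 (1981), pp. 219–228.

[6] A. Mohsen and J. Stoer, *A rank-one updating approach for solving systems of linear equations in the least squares sense,* Electron. Trans. Numer. Anal., 29 (2008), pp. 97–115.

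[7] D. P. O'Leary, *Why Broyden's nonsymmetric method terminates on linear equations,* SIAM J. Optim., 5 (1995), pp. 231–235.

[8] E. Spedicato, *A class of rank-one positive definite quasi-Newton updates for unconstrained minimization,* Optimization, 14 (1983), pp. 61–70.

[9] S. A. Vavasis, *A new secant method for unconstrained optimization,* preprint, arXiv:0808.2316, 2008.

[10] S. vom Dahl, A. De Marchi, and C. Kanzow, *Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization,* preprint, arXiv:2605.11627, 2026.
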